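\documentclass[11pt,a4paper]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[margin=2.7cm]{geometry}

\def\eR{\mathbb{R}}
\def\eZ{\mathbb{Z}}
\def\eE{\mathbb{E}}
\def\eP{\mathbb{P}}
\def\ind{\mathbf{1}}
\def\fin{\hspace*{\fill}$\Diamond$\medskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\title{Maximum likelihood is not the best M-estimator\\ in a multi-phase regression with log-concave errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare M-estimators with convex criteria in a random design nonlinear regression having a known number of jumps of fixed size. The error density is smooth, strictly log-concave and subject to mild regularity conditions, so the maximum likelihood estimator belongs to the class. We prove that it is not optimal in this class. For every nonconstant nondecreasing loss of polynomial growth, a suitable perturbation of the likelihood lowers the asymptotic risk of all the change-point estimators, and also the asymptotic prediction error. For symmetric errors with tails of type $\exp(-|y|^a)$, $a>1$, and for power or bounded losses, Huber's truncation at any sufficiently high level has the same effect. We give an asymptotic equivalent of its gain, which is very small. Thus, under exactly Gaussian errors, Huber's estimator with a large cut-off predicts strictly better than least squares. No strictly convex criterion is best for all losses, and for some error laws the gain over maximum likelihood is substantial.
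\end{abstract}

\section{Introduction}
Regression functions with jumps describe threshold effects in economics, engineering and the life sciences. They are commonly fitted by minimizing $\sum_i\rho(Y_i-f_\theta(X_i))$, and the statistician has to choose $\rho$. The limit distributions are known for many choices.

For least squares (LS), see Yao and Au (1989) and Bai and Perron (1998). The maximum likelihood (ML) estimator was studied by Hinkley (1970) for a sequence of observations, and by Koul and Qian (2002) and Ciuperca and Dapzol (2008) for a random design. General convex criteria were treated by Koul, Qian and Surgailis (2003) for two linear phases, and by Ciuperca (2009) in the multi-phase nonlinear model, which is our starting point. See also Arias-Castro and Zheng (2020). With a random design, the regression parameters have a Gaussian limit. Each change-point estimator converges at the rate $n^{-1}$ to a minimizer of a compound Poisson process whose jumps depend on $\rho$.

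These results leave open which $\rho$ is best. For the regression parameters the answer is classical: by the Cauchy--Schwarz inequality, ML has the smallest variance (Godambe (1960)). A robust criterion such as that of Huber (1964) pays for its protection by a loss of efficiency at the model.

One might expect the same for the change-points. ML is optimal for the probability of finding the exact break (Hu and Rukhin (1995)). When the jump tends to zero, the scale of the limit law is given by the usual variance factor (see Bai (1995) for least absolute deviations). Mukherjee, Banerjee and Ritov (2021), whose comparison of criteria for a fixed jump is the closest to ours, show that Huber's criterion improves the tails of the limit law under heavy-tailed errors. They report no significant gain under sub-Gaussian errors. Bayes estimators are known to improve on ML (Ibragimov and Has'minskii (1981), Rubin and Song (1995), Dachian and Negri (2011), Yu (2012)), but they integrate the likelihood and are not M-estimators.

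We show that, for fixed jumps, ML is beaten inside the class of M-estimators with convex criteria. The errors are smooth and strictly log-concave, as specified in (A2) and (A3) below, and all risks are asymptotic.
\begin{itemize}
\item For every nonconstant nondecreasing loss of polynomial growth, some smooth convex criterion has a smaller risk than ML at every change-point. This criterion depends on the loss and on the true model. Its gain is of first order in the size of the perturbation, while its cost on the regression parameters is of second order. Hence the prediction error also decreases (Theorem \ref{th1}).
\item For symmetric errors with tails of type $\exp(-|y|^a)$, $a>1$, and power or bounded losses, Huber's truncation at any sufficiently high level improves on ML (Theorem \ref{th2}). The gain is very small, but it exceeds the cost on the regression parameters. In terms of prediction error, the price of this amount of robustness is negative, even for Gaussian errors.
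\item No strictly convex criterion is best for all losses. In suitable models, the mean squared error of ML can be reduced by a factor arbitrarily close to $5/8$, and its probability of missing a suitable tolerance by an arbitrarily large factor (Theorem \ref{th3}).
\end{itemize}
The main tool is an exact formula for the effect of one modified step on the risk of the minimizer of a two-sided random walk. We do not determine the best criterion for a given loss.

Section \ref{s2} introduces the model, the assumptions and the risks. The three theorems are stated and proved in Section \ref{s3}. The lemmas which they use are in the Appendix.

\section{Notations and model}
\label{s2}
Let $K\geq1$ be known. For $x\in[0,1]$, put
$$
f_\theta(x)=h_{\alpha_0}(x)\ind_{x\leq\tau_1}+h_{\alpha_1}(x)\ind_{\tau_1<x\leq\tau_2}+\dots+h_{\alpha_K}(x)\ind_{\tau_K<x},
$$
where the $\alpha_k$ lie in a compact set $\Gamma\subset\eR^q$ and $0=\tau_0<\tau_1<\dots<\tau_K<\tau_{K+1}=1$. We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$, with $Y=f_{\theta^0}(X)+\varepsilon$. The assumptions on the random variables are:

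\medskip\noindent
{\bf (A1)} $X$ is independent of $\varepsilon$ and has a continuous positive density $\varphi$ on $[0,1]$.\\
{\bf (A2)} $\varepsilon$ has the density $p=e^{-\rho_0}$, where $\rho_0$ is $C^2$ and $\rho_0''>0$. The score $\psi_0=\rho_0'$ satisfies $\eE\psi_0^2(\varepsilon+y)<\infty$ for all $y$.\\
{\bf (A3)} Either $p$ is even, or $\psi_0(\pm\infty)=\pm\infty$. For each $d\neq0$, the variable $\rho_0(\varepsilon+d)-\rho_0(\varepsilon)$ has a bounded density.

\medskip\noindent
The normal and logistic laws satisfy (A2) and (A3). For Huber's criterion we also use:

\medskip\noindent
{\bf (A4)} $p$ is even and, for some $a>1$, the function $\rho_0''(y)(1+|y|)^{2-a}$ lies between two positive constants.

\medskip\noindent
Assumptions (A2) and (A4) imply (A3). On the regression function we assume:

\medskip\noindent
{\bf (B1)} $h_\alpha(x)$ is continuous on $\Gamma\times[0,1]$. Each $\alpha_k^0$ is interior to $\Gamma$, and $\dot h_\alpha(x)=\partial h_\alpha(x)/\partial\alpha$ exists and is jointly continuous for $\alpha$ near $\alpha^0_k$ and $x\in[0,1]$.\\
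{\bf (B2)} If $h_\alpha=h_{\alpha_k^0}$ on $(\tau^0_k,\tau^0_{k+1})$, then $\alpha=\alpha_k^0$. The matrices $V_k=\int_{\tau^0_k}^{\tau^0_{k+1}}\dot h_{\alpha_k^0}\dot h_{\alpha_k^0}^t\,\varphi$ are invertible.\\
{\bf (B3)} The jumps $d_k=h_{\alpha_k^0}(\tau_k^0)-h_{\alpha_{k-1}^0}(\tau_k^0)$, $k=1,\dots,K$, are nonzero.

\medskip
Let $\cal C$ be the class of convex $C^1$ functions $\rho$ whose derivative $\psi$ is nonconstant and satisfies $\eE\psi(\varepsilon)=0$ and $\eE\psi^2(\varepsilon+y)<\infty$ for all $y$. For $\rho\in\cal C$, the M-estimator $\hat\theta_n$ is any measurable minimizer of
$$
M_n(\theta)=\sum_{i=1}^n\rho(Y_i-f_\theta(X_i)),
$$
the change-points being taken among the midpoints of consecutive ordered $X_i$. This is the midpoint convention of Lan, Banerjee and Michailidis (2009). The choice $\rho=\rho_0$ gives the ML estimator.

The function $\lambda(y)=\eE\psi(\varepsilon+y)$ is strictly increasing. Since $I=\eE\psi_0^2(\varepsilon)$ is finite, we have $\lambda'(0)=\eE[\psi\psi_0(\varepsilon)]>0$ (Ibragimov and Has'minskii (1981), Lemma I.7.2). Put $\sigma^2(\rho)=\eE\psi^2(\varepsilon)/\lambda'(0)^2$. Projecting $\psi$ on $\psi_0$ gives
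\begin{equation}
\label{var}
0\leq\sigma^2(\rho)-\sigma^2(\rho_0)\leq \eE[(\psi-\psi_0)^2(\varepsilon)]/\lambda'(0)^2 .
\end{equation}

A {\it loss} is a nondecreasing function $L:[0,\infty)\to[0,\infty)$ which has at most polynomial growth and is not constant on $(0,\infty)$. Examples are $L(t)=t^r$ and $L(t)=\ind_{t>x}$, with $r,x>0$. The asymptotic risk at the $k$-th change-point and the asymptotic prediction error are
\begin{align*}
R_k(\rho,L)&=\lim_{A\to\infty}\limsup_{n\to\infty}\eE\big[A\wedge L(n|\hat\tau_{k}-\tau_k^0|)\big],\\
Q(\rho)&=\lim_{A\to\infty}\limsup_{n\to\infty}\eE\Big[A\wedge n\int_0^1(f_{\hat\theta_n}-f_{\theta^0})^2\varphi\Big].
\end{align*}

These quantities are expressed through a random walk. Given $\rho$ and $d\neq0$, let $S=(S_j)_{j\in\eZ}$ start from $S_0=0$ and have independent outward steps. For $j\geq1$,
$$
\xi_j=S_j-S_{j-1}\sim\rho(\varepsilon+d)-\rho(\varepsilon),\qquad
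\xi_{-j}=S_{-j}-S_{-j+1}\sim\rho(\varepsilon-d)-\rho(\varepsilon).
$$
Both means are positive. Changing the sign of $d$ only exchanges the two sides, so in the proofs we take $d=|d_k|$.

If $\rho$ is strictly convex, the steps have continuous laws and $S$ has a unique minimizer $\kappa$. With independent standard exponential variables $E_0,E_1,\dots$, put
$$
\ell(j)=\eE L\big((E_0/2+E_1+\dots+E_{|j|})/\varphi(\tau_k^0)\big).
$$
This function is even, strictly increasing in $|j|$, and of polynomial growth. By Lemma \ref{l1}, for strictly convex $\rho\in\cal C$,
\begin{equation}
\label{risk}
R_k(\rho,L)=\eE\ell(\kappa),\qquad
Q(\rho)=(K+1)q\,\sigma^2(\rho)+\sum_{k=1}^K\varphi(\tau_k^0)d_k^2R_k(\rho,L_1),
\end{equation}
where $L_1(t)=t$. In this case, and in particular for ML, $\limsup$ may be replaced by $\liminf$ in the two definitions.

For a walk with continuous step laws, put
$$
T_\pm=\arg\min_{j\geq0}S_{\pm j},\qquad Z_\pm=-\min_{j\geq0}S_{\pm j},\qquad \Delta_\pm=(Z_\mp-Z_\pm)^+ .
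$$
We write $\tilde S$ for an independent copy of $S$. The letter $C$ stands for constants which may change from line to line.

\section{Asymptotic comparison of the estimators}
\label{s3}
\subsection{Improvement of the maximum likelihood estimator}
The first theorem shows that the likelihood is not even a local optimum in $\cal C$. The reason is that a minimizer compares only the depths of competing valleys of the criterion. Of two equally deep valleys, the wider one is more likely to lie near the change-point, and a very small step is evidence of width.

\begin{theorem}
\label{th1}
Assume (A1)--(A3) and (B1)--(B3), and fix finitely many losses. There is a compactly supported $C^\infty$ function $\chi$ such that $\rho_t=\rho_0+t\chi$ is a strictly convex element of $\cal C$ for small $t$ and, as $t\searrow0$,
$$
R_k(\rho_t,L)=R_k(\rho_0,L)-c_{k,L}\,t+o(t),\qquad Q(\rho_t)=Q(\rho_0)-c_0\,t+o(t),
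$$
for every $k=1,\dots,K$ and each of these losses. All the constants $c_{k,L}$ and $c_0$ are positive.
\end{theorem}

\noindent{\bf Proof of Theorem \ref{th1}} Add $L_1$ to the given losses. For $d>0$, the function $g_d(y)=\rho_0(y+d)-\rho_0(y)$ is strictly increasing and has a unique zero $y_d$. The mode of $p$ lies strictly between $y_d$ and $y_d+d$.

Fix $k$ and $L$, and let $d=|d_k|$. By Lemma \ref{l4}, the derivative of $\eE\ell(\kappa)$ at $\rho_0$ in the direction $\chi$ is the linear form
$$
D_{k,L}(\chi)=\Lambda_0\,\dot g(y_d)+\int\dot g(y)\Lambda(g_d(y))p(y)\,dy,\qquad \dot g(y)=\chi(y+d)-\chi(y).
$$
Here $\Lambda$ is continuous except at $0$, and $\Lambda(0+)<\Lambda(0-)$.

Take an odd $C^\infty$ function $b$, supported in $[-1,1]$, with $\int_0^1b=1$. Let $\cal Z$ be the set of the points $y_{|d_k|}+|d_k|$, $k=1,\dots,K$, and put
$$
\chi_\delta(y)=\sum_{z\in\cal Z}b((y-z)/\delta).
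$$
The corresponding $\dot g$ is a sum of odd bumps. Those centred at the points $z-d$ have the sign $+$, and those centred at the points $z$ have the sign $-$. All the points of $\cal Z$ are to the right of the mode. Hence exactly one bump is centred at $y_d$, and its sign is $+$.

For small $\delta$ we have $\dot g(y_d)=b(0)=0$. Each bump centred elsewhere contributes $o(\delta)$ to the integral, because it is odd and $\Lambda(g_d)p$ is continuous at its centre. Therefore
\begin{equation}
\label{bump}
D_{k,L}(\chi_\delta)=\delta\,p(y_d)\,[\Lambda(0+)-\Lambda(0-)]+o(\delta).
\end{equation}

It remains to centre the score. Since $\psi_0p$ is continuous, $\eE\chi_\delta'(\varepsilon)=\int\chi_\delta\psi_0p=o(\delta)$. Fix a smooth compactly supported $\chi_*$ with $\eE\chi_*'(\varepsilon)=1$, and put $\chi=\chi_\delta-\eE[\chi_\delta'(\varepsilon)]\chi_*$. By linearity, (\ref{bump}) also holds for $\chi$. We fix $\delta$ so small that all the numbers $D_{k,L}(\chi)$ are negative.

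On the support of $\chi$, the function $\rho_0''$ is bounded away from $0$. Hence $\rho_t$ is strictly convex and belongs to $\cal C$ for small $t$. The first expansion now follows from (\ref{risk}). By (\ref{var}) we have $\sigma^2(\rho_t)=\sigma^2(\rho_0)+O(t^2)$, and (\ref{risk}) gives the second expansion. \fin

\subsection{Huber's estimator}
The criterion of Theorem \ref{th1} is built from the true jumps. For light-tailed errors, a standard family of criteria already improves on ML. Let $\rho^c$ coincide with $\rho_0$ on $[-c,c]$ and follow its tangents outside this interval. For normal errors this is Huber's function. Put
$$
e_c=\eE[\rho_0(\varepsilon)-\rho^c(\varepsilon)]>0,\qquad \mu_k=\eE[\rho_0(\varepsilon+d_k)-\rho_0(\varepsilon)]>0 .
$$
Denote by $\kappa_k$ and $\Delta_k$ the variables $\kappa$ and $\Delta_+$ of the ML walk with jump $d_k$.

\begin{theorem}
\label{th2}
Assume (A1), (A2), (A4) and (B1)--(B3), and let $c\to\infty$.\\
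(i) If $L(t)=t^r$ with $r>0$, then
$$
R_k(\rho_0,L)-R_k(\rho^c,L)\sim\frac{e_c}{\mu_k}\left(\frac{|d_k|\psi_0(c)}{\mu_k\varphi(\tau_k^0)}\right)^r\eE[1-e^{-\Delta_k}].
$$
(ii) If $L$ is a bounded loss, then
$$
R_k(\rho_0,L)-R_k(\rho^c,L)\sim\frac{e_c}{\mu_k}\,\eE\big[(L(\infty)-\ell(\kappa_k))(1-e^{-\Delta_k})\big].
$$
(iii) The prediction errors satisfy
$$
Q(\rho_0)-Q(\rho^c)\sim e_c\,\psi_0(c)\sum_{k=1}^K\frac{|d_k|^3}{\mu_k^2}\,\eE[1-e^{-\Delta_k}].
$$
In particular, each of these differences is positive for all sufficiently large $c$.
\end{theorem}

For standard normal errors, $e_c\sim2p(c)/c^3$ and $\mu_k=d_k^2/2$. Then (iii) reads
$$
Q(\mathrm{LS})-Q(\mathrm{Huber}_c)\sim\frac{8\,e^{-c^2/2}}{\sqrt{2\pi}\,c^2}\sum_{k=1}^K\frac{\eE[1-e^{-\Delta_k}]}{|d_k|}>0 .
$$

\noindent{\bf Proof of Theorem \ref{th2}} Fix $k$, put $d=|d_k|$ and drop the index $k$. Let $g(y)=\rho_0(y+d)-\rho_0(y)$, and define $g^c$ in the same way from $\rho^c$. By symmetry, the steps on both sides have the law of $g(\varepsilon)$ for ML, and the law of $g^c(\varepsilon)$ for $\rho^c$. Put $v=\psi_0(c)\asymp c^{a-1}$ and $\omega=c^{a-2}$. Then $v\to\infty$ and $\omega/v\to0$.

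\medskip\noindent
$\bullet$ {\it Size of the truncation.} Let $\beta(z)=(\rho_0-\rho^c)(c+z)$ for $z>0$, and $\beta(z)=0$ for $z\leq0$. By (A4), for $z>0$,
\begin{equation}
\label{beta}
p(c+z)=p(c)e^{-vz-\beta(z)},\qquad 0\leq\beta'(z)\leq C\omega z(1+z)^a,\qquad\beta(z)\leq C\omega z^2(1+z)^a .
\end{equation}
Also $\beta(z)\geq\omega z^2/C$ for $0<z\leq1$. The substitution $z=x/v$ gives
\begin{equation}
\label{ec}
e_c=2\int_0^\infty p(c+z)\beta(z)\,dz\asymp\frac{p(c)\,\omega}{v^3},\qquad
\eE[(\psi_0-(\rho^c)')^2(\varepsilon)]=O(\omega e_c).
\end{equation}

\noindent
$\bullet$ {\it Reduction to one modified step.} The function $g^c$ has the sign of $g$, satisfies $|g^c|\leq|g|$, and vanishes only at $-d/2$. The two functions differ only for $y>c-d$ or $y<-c$. Hence
$$
\eta:=\eP[g^c(\varepsilon)\neq g(\varepsilon)]\leq Cp(c-d).
$$
Since $\rho_0(c-d)\sim\rho_0(c)\asymp c^a$, relation (\ref{ec}) gives $\eta^{3/2}=o(e_c)$. Moreover,
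$$
\eE e^{-\min(g,g^c)(\varepsilon)/2}\leq\int\sqrt{p(y)p(y+d)}\,dy+\eta ,
$$
and the right-hand side stays below some $\gamma<1$ for large $c$. We may therefore apply Lemma \ref{l3} to both bounds of Lemma \ref{l1}. With $\Phi=\Phi_+=\Phi_-$ the function of Lemma \ref{l2}, we obtain
$$
R(\rho_0,L)-R(\rho^c,L)=2\,\eE[\Phi(g(\varepsilon))-\Phi(g^c(\varepsilon))]+o(e_c).
$$

The map $y\mapsto-y-d$ exchanges the regions $y>c-d$ and $y<-c$, and changes the signs of $g$ and $g^c$. We also have $p(-y-d)=p(y+d)=e^{-g(y)}p(y)$. For $s>0$, put $A(s)=-\Phi'(-s)$ and $B(s)=-e^s\Phi'(s)$. Then
\begin{equation}
\label{gain}
R(\rho_0,L)-R(\rho^c,L)=2\int_{c-d}^\infty p(y+d)\int_{g^c(y)}^{g(y)}\big[A(s)-e^{g(y)-s}B(s)\big]\,ds\,dy+o(e_c).
\end{equation}

\noindent
$\bullet$ {\it Evaluation of the integral.} By Lemma \ref{l5}, with the notations $N$ and $W$ given there,
$$
A(s)/N(s)\to\eE[W]/\mu,\qquad B(s)/N(s)\to\eE[We^{-\Delta}]/\mu\qquad(s\to\infty).
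$$
Write $y+d=c+z$ and $z=x/v$. The inner interval in (\ref{gain}) has length $\beta(z)-\beta(z-d)\leq\beta(z)$. When $x$ stays bounded, this length is eventually $\beta(z)$ and tends to $0$, and $s/(dv)\to1$ on the interval. Hence the bracket divided by $N(dv)$ tends to $\eE[W(1-e^{-\Delta})]/\mu$, uniformly for bounded $x$.

To control large $x$, note that $g(c-d)\leq s\leq Cv(1+x)^a$ on the inner interval. By (\ref{beta}), we also have $p(c+z)e^{g(y)-s}\leq p(c)e^{-x}$. So the integrand in the variable $x$, divided by $e_cN(dv)$, is at most $C(1+x)^Ce^{-x}$. Comparing with the integral for $e_c$ in (\ref{ec}), we find that (\ref{gain}) equals
$$
e_cN(dv)\big(\eE[W(1-e^{-\Delta})]/\mu+o(1)\big).
$$
The expectation is positive, because $W>0$ and $\eP[\Delta>0]>0$. This proves (i) and (ii).

Finally, (\ref{var}) and (\ref{ec}) give $\sigma^2(\rho^c)-\sigma^2(\rho_0)=O(\omega e_c)=o(ve_c)$. The expansion (i) with $r=1$ holds for both bounds of Lemma \ref{l1}. The assertion of that lemma on $Q$ then gives (iii). \fin

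\subsection{Absence of a best criterion and size of the gap}
The preceding improvements concern given losses. We now show that a strictly convex criterion cannot improve on ML for all losses at once, and that the improvement for one loss need not be small.

\begin{theorem}
\label{th3}
(i) Assume (A1)--(A3) and (B1)--(B3). Let $\rho\in\cal C$ be strictly convex and fix $k$.Either $R_k(\rho,L)=R_k(\rho_0,L)$ for every loss, or $R_k(\rho,L)>R_k(\rho_0,L)$ for $L(t)=\ind_{t>x}$ and all small $x>0$. Consequently, no strictly convex criterion minimizes $R_k(\cdot,L)$ over $\cal C$ for every loss.\\
(ii) Let $K=1$. Consider the infimum of $R_1(\rho,L)/R_1(\rho_0,L)$ over the models satisfying (A1)--(A3), (B1)--(B3) and over $\rho\in\cal C$. It is at most $3/4$ for $L(t)=t$, and at most $5/8$ for $L(t)=t^2$. If the infimum is also taken over the losses $\ind_{t>x}$, it is $0$.
\end{theorem}

\noindent{\bf Proof of Theorem \ref{th3}} {\it (i)} We first prove the optimality of ML for an exact hit, in the form we need (compare Hu and Rukhin (1995)). Let $\zeta_i$, $i\in\eZ$, be independent under $\eP_j$, with density $p(\cdot+d)$ for $i\leq j$ and density $p$ for $i>j$. Define $S$ by $S_0=0$ and $S_i-S_{i-1}=\rho(\zeta_i+d)-\rho(\zeta_i)$. Define $S^0$ in the same way from $\rho_0$.

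Under $\eP_0$ these are the two walks of Section \ref{s2}. Call their minimizers $\kappa$ and $\kappa^0$. We have $d\eP_j/d\eP_0=e^{-S^0_j}$. Shifting the indices gives
$$
\eP_0[\kappa=0,\kappa^0=-j]=\eP_j[\kappa=j,\kappa^0=0]=\eE_0[e^{-S_j^0};\kappa=j,\kappa^0=0].
$$
Summing over $j$, we get
$$
\eP_0[\kappa=0]=\eE_0[e^{-S^0_\kappa};\kappa^0=0]\leq\eP_0[\kappa^0=0].
$$

If equality holds, the event $\{\kappa^0=0,\kappa\neq0\}$ is null for $\eP_0$, hence for every $\eP_j$. Shifting again, we obtain $\kappa=\kappa^0$ a.s., and all the risks coincide. If the inequality is strict, we use
$$
R_k(\rho,\ind_{t>x})=1-2\varphi(\tau_k^0)\,x\,\eP_0[\kappa=0]+O(x^2),\qquad x\searrow0,
$$
which follows from (\ref{risk}). This proves the alternative. In the first case $\rho$ is improved by Theorem \ref{th1}, and in the second case by $\rho_0$.

\medskip\noindent
{\it (ii)} Take a uniform design and a step function with one jump $d\in(0,1)$. For an integer $m$, let
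$$
\rho_0(y)=\mathrm{const}+m\,\mathrm{dist}(y,[0,1])^3+y/m^2+y^2/m^3,\qquad
\rho(y)=\rho_0(y)+(y-\eE\varepsilon)^2/m .
$$
Then (A2) and (A3) hold and $\rho\in\cal C$. As $m\to\infty$, the error law tends in total variation to the uniform law on $[0,1]$. For both criteria, $\eE e^{-\xi_{\pm1}/2}\to1-d$. So the minimizers and the depths $Z_\pm$ have exponential tails, uniformly in large $m$.

Call a right step a {\it barrier} if its error lies in $(1-d,1)$, and a left step a barrier if its error lies in $(0,d)$. Barrier steps tend to $+\infty$, and the other steps with error in $(0,1)$ tend to $0$. Let $N_\pm$ count the steps before the first barrier on each side. With probability tending to one, both minimizers lie in $[-N_-,N_+]$. In the limit, $N_+$ and $N_-$ are independent geometric variables with parameter $d$.

Read the walks from left to right on this interval. The ML increments are $d/m^2+O(m^{-3})$, so the ML minimizer is $-N_-$. The increments for $\rho$, multiplied by $m$, converge to independent copies of $d(2y+d-1)$, with $y$ uniform on $(0,1-d)$. This law is symmetric and continuous. By Sparre Andersen's theorem (Feller (1971), XII.8), the minimizer has in the limit the discrete arcsine law on $[-N_-,N_+]$.

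Now let $d\to0$. The two minimizers, multiplied by $d$, converge in law and with all their moments to $-U$ and to $\Xi V-(1-\Xi)U$. Here $U,V$ are standard exponential, $\Xi$ has the arcsine law on $[0,1]$, and the three variables are independent. By the law of large numbers, the sums of exponential variables in the definition of $\ell$, multiplied by $d$, converge to the absolute values of these limits. Finally,
$$
\eP[\,|\Xi V-(1-\Xi)U|>x\,]=2\,\eE[\Xi e^{-x/\Xi}].
$$
For $L(t)=t^r$, the ratio of the risks therefore tends to $2\,\eE\,\Xi^{r+1}$. This is $3/4$ for $r=1$ and $5/8$ for $r=2$. For $L(t)=\ind_{t>x/d}$, the ratio tends to $2\,\eE[\Xi e^{x-x/\Xi}]$, which goes to $0$ as $x\to\infty$. \fin

{\bf Remarks.} {\bf 1.} The level above which $\rho^c$ improves on ML depends on the loss and on the model. The gain in Theorem \ref{th2} is very small, and we make no claim about the usual cut-off $c=1.345$. The large gaps of Theorem \ref{th3}(ii) are obtained for nearly uniform errors and small jumps.\\
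{\bf 2.} In a regression without jumps, only the term in $\sigma^2(\rho)$ remains in (\ref{risk}), and ML is optimal by (\ref{var}). Under the assumptions of Theorem \ref{th1}, one jump is enough to reverse this conclusion, whatever the number of regression parameters.

\section{Appendix: Lemmas}
We begin with a version of the limit theorems of Koul, Qian and Surgailis (2003) and Ciuperca (2009). Those theorems assume continuous step laws, which excludes Huber's criterion, so we give a proof that allows ties. Let $\overline\ell(S)$ be the sum of $\ell(j)$ over all the minimizers $j$ of $S$. Let $\underline\ell(S)$ equal $\overline\ell(S)$ if the minimizer is unique, and $0$ otherwise.

\begin{lemma}
\label{l1}
Assume (A1), (A2) and (B1)--(B3). For $\rho\in\cal C$ and every loss $L$,
$$
\eE\,\underline\ell(S)\leq R_k(\rho,L)\leq\eE\,\overline\ell(S).
$$
The number $Q(\rho)$ lies between the two values obtained by putting these bounds in place of $R_k(\rho,L_1)$ in (\ref{risk}). The lower bounds also hold with $\liminf$ in place of $\limsup$.
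\end{lemma}

\noindent{\bf Proof of Lemma \ref{l1}} Compactify the parameter set by allowing $0\leq\tau_1\leq\dots\leq\tau_K\leq1$. The function $\rho(Y-f_\theta(X))-\rho(\varepsilon)$ is a.s.\ continuous at each $\theta$ and has an integrable envelope. Its mean is nonnegative, and vanishes only if $f_\theta=f_{\theta^0}$ a.e. By (B3) and (B2), this forces $\theta=\theta^0$. Wald's theorem (van der Vaart (1998), Theorem 5.14) gives $\hat\theta_n\to\theta^0$ in probability. Choose $r_n\to0$ with $nr_n\to\infty$ and $\eP[\|\hat\theta_n-\theta^0\|\leq r_n]\to1$.

Number the observations outwards from $\tau_k^0$ on each side. Their errors are i.i.d.\ and independent of the design. Complete them to an infinite sequence, and build the walk $S$ with jump $d_k$ from them.

Keep all the parameters except $\tau_k$ at their estimates. Let $\hat S_j$ be the change of $M_n$ when $\tau_k$ moves from $\tau^0_k$ across $|j|$ observations, in the direction given by the sign of $j$. By the continuity of $h$ and the convexity of $\rho$, for moves of length at most $2r_n$ we have
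$$
|\hat S_j-S_j|\leq o_\eP(1)\sum\big(|\psi(\varepsilon_i+C)|+|\psi(\varepsilon_i-C)|\big).
$$
The sum runs over the $|j|$ observations crossed, and the factor $o_\eP(1)$ does not depend on $j$. The strong law of large numbers gives $\sup_{j\neq0}|\hat S_j-S_j|/|j|=o_\eP(1)$ on this range.

Since both drifts are positive, the set of minimizers of $S$ is finite. Outside this set, the infimum of $(S_j-\min S)/(1+|j|)$ is a.s.\ positive. Hence, with probability tending to one, the index selected by $\hat\tau_k$ is a minimizer of $S$.

The design points near $\tau_k^0$, rescaled by $n\varphi(\tau^0_k)$, converge to a unit Poisson process independent of $S$. In this process, the distance from $0$ to the midpoint of index $j$ has the law of $E_0/2+E_1+\dots+E_{|j|}$. For $j=0$ this holds because $|E_0-E_1|$ is standard exponential. Since $L$ is continuous a.e., the bounds on $R_k$ follow.

Let $M_{n,k}(\alpha)$ be the criterion of the observations in the true $k$-th phase. Its minimizer is consistent, by Wald's theorem. Only $O_\eP(1)$ observations are assigned to a wrong phase, and their contributions at two consistent values of $\alpha$ differ by $o_\eP(1)$. Thus $M_{n,k}(\hat\alpha_k)\leq\min M_{n,k}+o_\eP(1)$.

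The summands of $M_{n,k}$ are differentiable at $\alpha_k^0$, and locally Lipschitz with a square integrable constant. Their mean has a quadratic expansion with matrix $\lambda'(0)V_k$. Theorem 5.23 of van der Vaart (1998) then gives
$$
n^{1/2}(\hat\alpha_k-\alpha_k^0)\overset{\cal L}{\longrightarrow}{\cal N}(0,\sigma^2(\rho)V_k^{-1}).
$$
It follows that
$$
n\int_0^1(f_{\hat\theta_n}-f_{\theta^0})^2\varphi
=\sum_{k=0}^Kn(\hat\alpha_k-\alpha_k^0)^tV_k(\hat\alpha_k-\alpha_k^0)+\sum_{k=1}^K\varphi(\tau_k^0)d_k^2\,n|\hat\tau_k-\tau_k^0|+o_\eP(1).
$$
For $m$ nonnegative numbers $x_i$, we have $\sum_i((A/m)\wedge x_i)\leq A\wedge\sum_ix_i\leq\sum_i(A\wedge x_i)$. This yields the assertion on $Q$. \fin

The next two lemmas concern any two-sided walk with independent steps, identically distributed on each side. We shall often use the following bound. If $\eE e^{-\xi_{\pm1}/2}\leq\gamma<1$, then
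\begin{equation}
\label{chern}
\eP[S_{\pm m}\leq x]\leq e^{x/2}\gamma^m .
\end{equation}
In particular, $T_\pm$, $Z_\pm$ and $\kappa$ have exponential tails.

The function $\Phi_\pm$ below is an analogue, for change-points, of the change-of-variance curve of Hampel, Rousseeuw and Ronchetti (1981). It is obtained from the classical splitting of a walk at its minimum (Feller (1971), Chapter XII).

\begin{lemma}
\label{l2}
Suppose that the steps have continuous laws and that $\eE e^{-\xi_{\pm1}/2}<1$. Let $\kappa(i,s)$ be the minimizer after the step $\xi_i$ is replaced by $s\neq0$; the value $s=+\infty$ cuts the walk at this step. Then
$$
\sum_{i\geq1}\eE\big[\ell(\kappa(\pm i,s))-\ell(\kappa(\pm i,+\infty))\big]=\Phi_\pm(s),
$$
where
\begin{equation}
\label{Phi}
\Phi_\pm(s)=\sum_{m\geq0}\eE\big[w^\pm_m\ind_{\tilde S_{\pm m}+\Delta_\pm+s<0}\big],\qquad w_m^\pm=\ell(T_\pm+m+1)-\ell(\kappa).
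\end{equation}
The corresponding sums of absolute values are at most $Ce^{-s/2}$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{l2}} Consider the right side and put $\pi_+=\eP[T_+=0]$. Let ${\cal A}_b$ be the law of $S_b$, restricted to the event that $S_0,\dots,S_b$ is minimal at $b$. Let ${\cal B}_l$ be the law of $S_l$, restricted to the event $S_1,\dots,S_l>0$. For index $0$, both are the unit mass at $0$. Splitting at the minimum gives
\begin{equation}
\label{split}
\eP[T_+=b,-Z_+\in\cdot\,]=\pi_+{\cal A}_b,\qquad \eP[S_m\in\cdot\,]=\sum_{j+l=m}{\cal A}_j*{\cal B}_l .
\end{equation}

Split the first $i-1$ steps at their minimum. We get a piece of length $b$, whose increment $x$ is governed by ${\cal A}_b$. It is followed by a piece of length $l=i-1-b$, whose increment $y$ is governed by ${\cal B}_l$. The steps after $i$ reach their own minimum after a time $j$, with an increment $z$ governed by $\pi_+{\cal A}_j$.

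The minimizer of the cut walk is $b$ if $x<-Z_-$, and $-T_-$ otherwise. The modified walk has a different minimizer exactly when
$$
x+y+s+z<\min(x,-Z_-),
$$
and this minimizer is then $b+l+j+1$. Ties have probability zero, since $s\neq0$.

Summing over $i$ makes $b$, $l$ and $j$ free. Now attach the factor $\pi_+$ to ${\cal A}_b$ instead of ${\cal A}_j$. By the first identity in (\ref{split}), the pair $(b,x)$ becomes $(T_+,-Z_+)$. The minimizer of the cut walk becomes $\kappa$, and $x-\min(x,-Z_-)$ becomes $\Delta_+$. By the second identity, summing over $j+l=m$ turns $y+z$ into $\tilde S_m$. This gives (\ref{Phi}). The same computation with absolute values, together with (\ref{chern}), gives the last assertion and justifies the rearrangement. \fin

\begin{lemma}
\label{l3}
Let the pairs $(\xi_i,\xi_i')$ be independent, and identically distributed on each side. Suppose that $\xi_i$ has a continuous law, that $\eP[\xi_i'=0]=0$, and that
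$$
\eP[\xi_i\neq\xi_i']\leq\eta,\qquad\eE e^{-\min(\xi_i,\xi_i')/2}\leq\gamma<1 .
$$
Let $S$ and $S'$ be the two walks. For $G=\underline\ell$ and for $G=\overline\ell$,
$$
\eE G(S')-\eE\ell(\kappa)=\sum_\pm\eE\big[\Phi_\pm(\xi'_{\pm1})-\Phi_\pm(\xi_{\pm1})\big]+O(\eta^{3/2}).
$$
Here $\kappa$ and $\Phi_\pm$ refer to $S$, and the constant depends only on $\gamma$ and $\ell$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{l3}} Let $N$ be the largest $|j|$ at which the walk with steps $\min(\xi_i,\xi_i')$ is nonpositive. By (\ref{chern}), $\eP[N\geq m]\leq C\gamma^m$. Whichever steps of $S$ are replaced by those of $S'$, all the minimizers lie in $[-N,N]$, and replacements outside this range have no effect on them.

Let $S^{(i)}$ be the walk in which only step $i$ is replaced, and put
$$
H=G(S')-G(S)-\sum_{i\neq0}\big[G(S^{(i)})-G(S)\big].
$$
Then $|H|\leq C(1+N)^C$. Moreover, $H=0$ unless $\xi_i\neq\xi_i'$ for at least two indices in $[-N,N]$. Hence
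$$
\eE|H|\leq C\sum_{m\geq1}m^C\min(m^2\eta^2,\gamma^m)\leq C\eta^{3/2}.
$$
The walks $S$ and $S^{(i)}$ have a unique minimizer a.s. We compute $\sum_i\eE[G(S^{(i)})-G(S)]$ by conditioning on $(\xi_i,\xi'_i)$ and applying Lemma \ref{l2}. \fin

The following lemma is the key to Theorem \ref{th1}. It shows that the gradient of the risk at the likelihood has a jump of known sign, so it cannot vanish.

\begin{lemma}
\label{l4}
Assume (A2) and (A3). Let $d>0$ and $g(y)=\rho_0(y+d)-\rho_0(y)$. Let $y_d$ be the zero of $g$, and let ${\cal G}=g(\eR)$. There are a constant $\Lambda_0$ and a continuous function $\Lambda$ on ${\cal G}\setminus\{0\}$, with finite limits $\Lambda(0+)<\Lambda(0-)$, such that the following holds. If $\chi$ is $C^\infty$ with compact support and $\kappa_t$ is the minimizer of the walk of $\rho_0+t\chi$, then
$$
\frac{d}{dt}\eE\ell(\kappa_t)\Big|_{t=0}=\Lambda_0\,\dot g(y_d)+\int\dot g(y)\Lambda(g(y))p(y)\,dy,\qquad\dot g(y)=\chi(y+d)-\chi(y).
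$$
\end{lemma}

\noindent{\bf Proof of Lemma \ref{l4}} The ML steps are $g(\varepsilon)$ on the right and $-g(\varepsilon-d)$ on the left. Let $u_m^\pm$ be the density of $S_{\pm m}$. By (A3), the open interval $\cal G$ is symmetric about $0$. The densities $u_1^\pm$ are bounded, and they are positive and continuous on $\cal G$. Since $p(y+d)=e^{-g(y)}p(y)$, we have
\begin{equation}
\label{dual}
u_1^-(-x)=e^{-x}u_1^+(x).
\end{equation}
Thus $e^{-x/2}u_1^\pm(x)=(u_1^\pm(x)u_1^\mp(-x))^{1/2}$ is bounded, and its integral is $\gamma=\int\sqrt{p(y)p(y+d)}\,dy<1$. By convolution,
\begin{equation}
\label{dens}
u_m^\pm(x)\leq C\gamma^me^{x/2},\qquad m\geq1 .
\end{equation}

\noindent
$\bullet$ {\it The derivative.} Let $F^t_\pm$ be the distribution functions of the steps for $\rho_0+t\chi$. For $s\in[0,1]$, consider the walk whose steps have the distribution functions $(1-s)F_\pm^0+sF_\pm^t$, and write $\eE^{s,t}$ for expectations relating to it.

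We build all these walks from the same errors and the same auxiliary uniform variables. Their steps are then within $C|t|$ of the ML steps. The steps for $s$ and $s'$ differ with probability at most $|s-s'|$. For small $t$, Lemma \ref{l3} with $\eta=|s-s'|$ gives the derivative of the risk in $s$. Integrating it and using (\ref{Phi}), we get
\begin{equation}
\label{interp}
\eE\ell(\kappa_t)-\eE\ell(\kappa_0)=\int_0^1\sum_\pm\sum_{m\geq0}\eE^{s,t}\big[w_m^\pm\,(F^t_\pm-F^0_\pm)(-\tilde S_{\pm m}-\Delta_\pm)\big]\,ds .
\end{equation}

Put $\phi(x)=\dot g(g^{-1}(x))u_1^+(x)$ on $\cal G$, and $\phi=0$ elsewhere. This function is continuous, with compact support in $\cal G$. As $g'>0$, the implicit function theorem gives, uniformly in $x$,
$$
t^{-1}(F_+^t-F_+^0)(x)\to-\phi(x),\qquad t^{-1}(F_-^t-F_-^0)(-x)\to e^{-x}\phi(x).
$$
All these functions vanish outside a fixed compact set.

In our coupling, the variables $T_\pm$, $Z_\pm$ and $\kappa$ converge a.s.\ to those of the ML walk as $t\to0$. The bound (\ref{chern}) holds uniformly for small $t$, with a slightly larger $\gamma$. So we may divide (\ref{interp}) by $t$ and pass to the limit. The derivative is $\int\phi\,d\nu$, where
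\begin{equation}
\label{nu}
\nu(dx)=\sum_{m\geq0}\Big\{e^{-x}\eE\big[w_m^-;\tilde S_{-m}+\Delta_-\in dx\big]-\eE\big[w_m^+;-\tilde S_m-\Delta_+\in dx\big]\Big\}.
\end{equation}

\noindent
$\bullet$ {\it Regularity of $\nu$.} Put $\pi_\pm=\eP[T_\pm=0]>0$. For $b\geq1$ and $y>0$, we have $\eP[T_\pm=b,Z_\pm\in dy]=\pi_\pm v_b^\pm(y)\,dy$, where
\begin{equation}
\label{v}
v_b^\pm(y)=\int_{(0,\infty)^{b-1}}\prod_{i=1}^bu_1^\pm(y_i-y_{i-1})\,dy_1\cdots dy_{b-1},\qquad y_0=y,\quad y_b=0 .
\end{equation}
Set $v_b^\pm=0$ on $(-\infty,0]$. By (\ref{dens}), $v_b^\pm(y)\leq C\gamma^be^{-y/2}$.

The convolution of a bounded function with an integrable function is continuous. Hence $u_m^\pm$ is continuous on $\eR$ for $m\geq2$, and $v_b^\pm$ is continuous on $(0,\infty)\cap\cal G$ with a finite limit at $0$. The law of $\Delta_\pm$ consists of an atom at $0$ and an absolutely continuous part. It follows that each term of (\ref{nu}) with $m\geq1$ has a density which is continuous on all of $\cal G$. By (\ref{dens}), so does the sum of these terms.

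The terms with $m=0$ give an atom at $0$ and a density. Put $\pi=\pi_+\pi_-$. At a point $x>0$, this density is
\begin{equation}
\label{m0}
\pi e^{-x}\Big\{\sum_{b\geq1}[\ell(1)-\ell(b)]v_b^+(x)+\sum_{a,b\geq1}[\ell(a+1)-\ell(b)]\int v_a^-(y)v_b^+(y+x)\,dy\Big\}.
\end{equation}
At the point $-x<0$, it is
$$
-\pi\Big\{\sum_{a\geq1}[\ell(1)-\ell(a)]v_a^-(x)+\sum_{a,b\geq1}[\ell(b+1)-\ell(a)]\int v_a^-(y+x)v_b^+(y)\,dy\Big\}.
$$
Here $a$ and $b$ are the values of $T_-$ and $T_+$, and the series converge uniformly. So, on $\cal G$, the measure $\nu$ is the sum of an atom at $0$ and of a density $\Lambda$ with the stated continuity. The change of variable $x=g(y)$ gives the formula of the lemma, with $\Lambda_0=\nu(\{0\})u_1^+(0)$.

\medskip\noindent
$\bullet$ {\it The jump at $0$.} By (\ref{v}), the number $v_{a+b}^+(0+)$ is an integral over the positive paths from $0$ to $0$. Cut such a path after $a$ steps, at the height $y$. The second part contributes $v_b^+(y)$. If we reverse the first part and use (\ref{dual}), we see that it contributes $e^yv_a^-(y)$. The same argument applies to the left walk. Hence, for $a,b\geq1$,
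\begin{equation}
\label{exc}
v_{a+b}^+(0+)=v_{a+b}^-(0+)=\int_0^\infty e^yv_a^-(y)v_b^+(y)\,dy .
\end{equation}
Put $\nabla_{a,b}=\ell(a+1)-\ell(a)+\ell(b+1)-\ell(b)>0$. The two expressions for the density give
$$
\frac{\Lambda(0+)-\Lambda(0-)}{\pi}=\sum_{a,b\geq1}\nabla_{a,b}\int v_a^-v_b^+-\sum_{m\geq2}[\ell(m)-\ell(1)]\,[v_m^+(0+)+v_m^-(0+)].
$$
The sum of $\nabla_{a,b}$ over $a,b\geq1$ with $a+b=m$ equals $2[\ell(m)-\ell(1)]$. With (\ref{exc}), we conclude that
$$
\Lambda(0+)-\Lambda(0-)=-\pi\sum_{a,b\geq1}\nabla_{a,b}\int_0^\infty(e^y-1)v_a^-(y)v_b^+(y)\,dy .
$$
All the terms of this sum are nonnegative. The term $a=b=1$ is positive, because $u_1^\pm>0$ near $0$. \fin

The last lemma describes the influence of a very large step.

\begin{lemma}
\label{l5}
Assume (A2) and (A4). For the ML walk, write $\Phi=\Phi_+$, $\Delta=\Delta_+$ and $\mu=\eE\xi_1$. If $L(t)=t^r$, put $N(s)=(s/(\mu\varphi(\tau_k^0)))^r$ and $W=1$. If $L$ is bounded, put $N(s)=1$ and $W=L(\infty)-\ell(\kappa)>0$. Then $\Phi$ is $C^1$ on $\eR\setminus\{0\}$ and, as $s\to\infty$,
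$$
\frac{-\Phi'(-s)}{N(s)}\to\frac{\eE[W]}{\mu},\qquad\frac{-e^s\Phi'(s)}{N(s)}\to\frac{\eE[We^{-\Delta}]}{\mu}.
$$
\end{lemma}

\noindent{\bf Proof of Lemma \ref{l5}} Take $r=0$ in the bounded case. By symmetry, $u_m^+=u_m^-=:u_m$, and (\ref{dual}) gives $u_m(-x)=e^{-x}u_m(x)$. We have $u_1(g(y))=p(y)/g'(y)$. Under (A4), $g'(y)\asymp(1+|y|)^{a-2}$, and $\rho_0(y)\asymp|y|^a$ for large $|y|$. So $u_1$ is continuous on $\eR$ and $u_1(x)\leq Ce^{-|x|}$.

By (\ref{dens}), we may differentiate (\ref{Phi}) term by term. For $s>0$, this gives
\begin{align*}
-\Phi'(-s)&=\sum_{m\geq1}\eE\big[w_m^+u_m(s-\Delta)\big]+O(e^{-s/2}),\\
-e^s\Phi'(s)&=\sum_{m\geq1}\eE\big[w_m^+e^{-\Delta}u_m(s+\Delta)\big].
\end{align*}
The remainder in the first line comes from the term $m=0$. It is $\pi$ times the expression in braces in (\ref{m0}), taken at $x=s$, and so it is continuous in $s$.

We use the key renewal theorem on the line (Feller (1971), XI.9). For a nonarithmetic step law with mean $\mu>0$, the convolution of the renewal measure with a directly Riemann integrable function $u$ is bounded, and tends to $\mu^{-1}\int u$ at $+\infty$. With $u=u_1$, we find that $\sum_{m\geq1}u_m(x)$ is bounded and tends to $1/\mu$ as $x\to\infty$.

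We also have, for $|\vartheta|\leq1/2$,
$$
u_m(x)\leq Ce^{-\vartheta x}(\eE e^{\vartheta\xi_1})^{m-1}.
$$
Apply this bound with a small $\vartheta>0$ when $m\mu<(1-\delta)x$, and with a small $\vartheta<0$ when $m\mu>(1+\delta)x$. For every $\delta>0$, we obtain
$$
\lim_{x\to\infty}\sum_{m:\,|m\mu-x|>\delta x}m^ru_m(x)=0,\qquad\text{and}\qquad\sum_{m\geq1}m^ru_m(x)\leq C(1+|x|)^r\quad\text{for all }x .
$$

Fix the values of $T_+$, $\kappa$ and $\Delta$. When $m\sim s/\mu$, we have $w_m^+/N(s)\to W$. Hence
$$
N(s)^{-1}\sum_{m\geq1}w_m^+u_m(s\pm\Delta)\to W/\mu .
$$
For $s\geq1$, the left-hand side is bounded in absolute value by $C(1+T_++|\kappa|)^r(1+\Delta)^r$, which is integrable. Dominated convergence completes the proof. \fin

\end{document}
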